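# HOW MUCH LEARNING DO INTERFERENCE GAMES REQUIRE WITH TWO, THREE AND MORE INPUTS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how long a user must observe its opponent in a two-user interference game. The channel is known and has finite alphabets, interference is treated as noise, and the opponent's past actions are observable. First, we fix the number of the user's input letters and consider a stationary opponent. For a tolerable rate loss $\Delta$ and a fixed small outage probability, the worst-case learning duration has order $1/\Delta$ with two letters, $\log^2(1/\Delta)/\Delta$ with three, and $1/\Delta^2$ with four or more. Fictitious play attains all three orders. Next, we allow the opponent unlimited memory. The worst-case regret over $n$ rounds, relative to the best fixed action, then has order $\log n$, $\log^3 n$ and $\sqrt n$, respectively. Finally, for every real $\alpha\in[1,2]$, we construct a game with finitely many opponent actions whose learning duration has order exactly $\Delta^{-\alpha}$.

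***Index Terms*—**Learning in games, interference channel, fictitious play, minimax regret

## 1. INTRODUCTION

A user that shares a channel with an unknown competitor has to learn before it can signal well. Su and van der Schaar [1] asked how many observations this takes, given a tolerable loss $\Delta$ and an outage probability $\delta$. For fictitious play on the binary OR channel, they derived an upper bound that depends on the opponent's strategy and grows with its number of actions. Their simulated durations are roughly proportional to $1/\Delta$. This leaves open whether another rule can learn faster, and whether the same law holds on other channels.

The closest further work is by Lomnitz and Feder [2], who study the choice of an input distribution against an arbitrary sequence of channels. They prove a regret bound $O(\sqrt{n\log n})$, and they give a four-input example with regret $\Omega(\sqrt n)$. That example says nothing about smaller input alphabets. In learning theory, fast rates follow from the Bernstein condition, which bounds a variance by an excess loss [3][4]. Lower bounds follow from the curvature of the optimal value function [5]. These tools do not tell us when mutual information satisfies such a condition.

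This paper answers that question, with two main results. The first, Proposition 6, is summarized in Table I. The lower bounds in its last row come from the example of [2]. The middle row is the principal finding: every three-input channel can be learned almost as fast as the OR channel, but the logarithmic factors shown are unavoidable.

| Input letters | Learning duration | Regret in $n$ rounds |
|---|---|---|
| $d=2$ | $\Delta^{-1}\log(1/\delta)$ | $\log n$ |
| $d=3$ | $\Delta^{-1}\log^2(1/\Delta)\log(1/\delta)$ | $\log^3 n$ |
| $d\ge4$ | $\Delta^{-2}\log(1/\delta)$ | $\sqrt n$ |

Table I. Exact worst-case orders for fixed $d$, small $\Delta$, $\delta\le1/8$ and large $n$

The second result, Proposition 7, concerns individual games. Finite partial-monitoring games have only four possible regret rates [6], while a continuum of rates appears with infinitely many outcomes [7]. We show that interference games realize every duration exponent in $[1,2]$, including the irrational ones, even when the opponent has finitely many actions.

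## 2. SYSTEM MODEL

The user sends $x\in\mathcal X$, where $|\mathcal X|=d\ge2$, and the opponent sends $z\in\mathcal Z$. The user's receiver observes $y\in\mathcal Y$ with probability $V(y|x,z)$. All alphabets are finite. The user's *action* is any pmf $p$ on $\mathcal X$. The opponent's action is a pmf $q$ from a compact set $\mathrm A$ of pmfs on $\mathcal Z$. Treating interference as noise gives the channel $W_q(y|x)=\sum_zq(z)V(y|x,z)$ and the utility

$$R(p,q)=I(p,W_q)\in[0,B],\qquad B=\log d. \tag{1}$$

Logarithms are natural, and $H$ denotes binary entropy. The user knows $V$ and $\mathrm A$ and, as in [1], observes the opponent's past actions. A game is *nontrivial* if no single $p$ is a best response to every $q\in\mathrm A$.

A *stationary* opponent draws its actions independently from an unknown distribution $g$ on $\mathrm A$. Let

$$U_g(p)=\mathsf E_gR(p,q),\qquad C(g)=\max_pU_g(p),\qquad L_g(p)=C(g)-U_g(p).$$

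We call $p$ *$\Delta$-optimal* if $L_g(p)\le\Delta$. The *learning duration* $N(\Delta,\delta)$ is the least $n$ for which some rule, possibly randomized, maps $n$ observations to an action $\hat p$ with

$$\mathsf{Prob}\big(L_g(\hat p)>\Delta\big)\le\delta\quad\text{for every }g. \tag{2}$$

All asymptotic statements about $N$ refer to $\Delta\to0$ and are uniform in $0<\delta\le1/8$.

An *adaptive* opponent may use the entire history. We denote by $\mathrm{Reg}(n)$ the minimax expected value of

$$\max_p\sum_{t=1}^nR(p,q_t)-\sum_{t=1}^nR(p_t,q_t). \tag{3}$$

The benchmark is thus the best fixed action against the realized sequence.

We analyze both problems through the quantities

$$v(\Delta)=\sup_g\ \sup_{L_g(p),\,L_g(p')\le\Delta}\mathsf{Var}_g\big(R(p,q)-R(p',q)\big),\qquad \Lambda(\Delta)=B+\sup_{\Delta'\ge\Delta}\frac{v(\Delta')}{\Delta'}. \tag{4}$$

Since $v\le B^2$, we have $B\le\Lambda(\Delta)\le B+B^2/\Delta$.

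## 3. LEARNING IN INTERFERENCE GAMES

### 3.1. Fictitious Play

Fictitious play forms the empirical distribution $\gamma^n$ of the observations and takes any maximizer of $U_{\gamma^n}$. We use the usual localization argument [3], together with a regularity property of the loss that avoids an extra factor $\log(1/\Delta)$.

Fix $g$ and a best response $p^*$, and write $L=L_g$. Let $Q_p$ be the joint law of $(q,y)$ under input $p$, and let $Q_x$ be this law under the letter $x$. The optimality condition for capacity states that $D(Q_x\|Q_{p^*})\le C(g)$ for every $x$ [8]. Also,

$$L(p)=D(Q_p\|Q_{p^*})+\sum_xp(x)\big[C(g)-D(Q_x\|Q_{p^*})\big]. \tag{5}$$

The first term is the $Q_{p^*}$-expectation of $\phi(dQ_p/dQ_{p^*}-1)$, where $\phi(r)=(1+r)\log(1+r)-r$.

The ratio $\phi(r)/r^2=\int_0^1\frac{1-t}{1+tr}\,dt$ is decreasing, equals $1$ at $r=-1$, and exceeds $1/3$ at $r=1$. Hence $\phi(|r|)\le\phi(r)\le3\phi(|r|)$ and $\phi(3|r|)\le9\phi(|r|)$. Since $|a|\le3\max(|a+b|/2,|b|)$, we get $\phi(a)\le27[\phi(\frac{a+b}2)+\phi(b)]$ for $a,b\ge-1$. The second term of (5) is linear and nonnegative. Therefore, for all $p,p'$,

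$$L(p)\le27\Big[L\Big(\frac{p+p'}2\Big)+L(p')\Big]. \tag{6}$$

**Proposition 1:** There is an absolute constant $c$ such that fictitious play satisfies (2) whenever

$$n\ge c\,\frac{\Lambda(\Delta)}{\Delta}\Big(d\log d+\log\frac1\delta\Big).$$

*Proof:* Put $k=d-1$, $\epsilon=\Delta/108$, $K=\{p:L(p)\le\Delta\}$ and $K_0=p^*+(K-p^*)/108$. These convex sets have dimension $k$, and $L\le\epsilon$ on $K_0$.

Let $T$ be a simplex of maximum volume in $K_0$, and choose affine coordinates in which its vertices are $0,e_1,\dots,e_k$. Maximality gives $K_0\subset[-1,1]^k$, so $K$ lies in a cube of side $216$. The grid $S=K\cap(2k)^{-1}\mathbb Z^k$ has at most $(432k+1)^k$ points and contains the vertices of $T$. Since $T\supset[0,1/k]^k$, it also meets $(p+T)/2$ for every $p\in K$.

Define the convex function $\hat L(p)=U_{\gamma^n}(p^*)-U_{\gamma^n}(p)$. By Bernstein's inequality, $|\hat L-L|<\epsilon$ on $S$ except with probability at most

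$$2|S|\exp\Big(-\frac{n\epsilon^2}{2v(\Delta)+4B\epsilon/3}\Big)\le\delta.$$

When this approximation holds, $\hat L<2\epsilon$ on $T$.

Suppose that fictitious play nevertheless selects $\hat p\notin K$. The segment from $p^*$ to $\hat p$ then contains a point $p$ with $L(p)=\Delta$ and $\hat L(p)\le0$. Choose $s\in S\cap(p+T)/2$. Convexity gives $\hat L(s)<\epsilon$, while (6) gives $L(s)\ge3\epsilon$. This is a contradiction. ■

### 3.2. Stationary Opponent

We proceed in three steps. The first shows that $\Lambda$ determines the learning duration. The other two bound it for binary and ternary inputs.

*1) A Lower Bound for Every Rule*

We apply the two-point method [9] to the curvature of $C$, in the spirit of [5]. A *tilt* of $g$ is a function $\xi$ on $\mathrm A$ with $\mathsf E_g\xi=0$ and $|\xi|\le1/4$. Put $g_s=(1+s\xi)g$ for $|s|\le2$. For $|s|\le1$ and $0<h\le1$, define

$$j_h(s)=C(g_{s+h})+C(g_{s-h})-2C(g_s),\qquad j=j_1(0),\qquad\zeta=\mathsf E_g\xi^2.$$

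Linearity in $g$ and the $\chi^2$ bound on divergence give, for every $p$,

$$L_{g_{s+h}}(p)+L_{g_{s-h}}(p)\ge j_h(s),\qquad D(g_{s+h}\|g_{s-h})\le8h^2\zeta. \tag{7}$$

Let the measure $\mu$ be the second derivative of the convex function $s\mapsto C(g_s)$. Then $j_h(s)=\int(h-|s'-s|)_+\,\mu(ds')$, so

$$\int_{-1}^1j_h(s)\,ds\ge\frac{h^2}2\mu([-1,1])\ge\frac{h^2j}2. \tag{8}$$

We use two kinds of tilts. First, every nontrivial game has a tilt with $j>0$. Indeed, by compactness some finite subset of $\mathrm A$ has no common best response. If $j$ were always zero, $C$ would be affine on the interior of the simplex over this subset, and by continuity on the whole simplex. A best response to the uniform distribution would then be a common best response.

Second, suppose $v(\Delta')\ge224B\Delta'$. Choose $g$ and $\Delta'$-optimal actions $p,p'$ such that $f=R(p,\cdot)-R(p',\cdot)$ has variance $\sigma^2\ge v(\Delta')/2$. Then $\xi=14\Delta'(f-\mathsf E_gf)/\sigma^2$ is a tilt. Playing $p$ against $g_1$ and $p'$ against $g_{-1}$ shows that $j\ge\mathsf E_g(\xi f)-2\Delta'$. Thus

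$$j\ge12\Delta',\qquad\zeta=\frac{196\Delta'^2}{\sigma^2},\qquad\frac j\zeta\ge\frac{v(\Delta')}{33\Delta'}. \tag{9}$$

**Proposition 2:** In every nontrivial game, $N(\Delta,\delta)=\Theta\big(\Lambda(\Delta)\Delta^{-1}\log(1/\delta)\big)$, with constants depending on the game.

*Proof:* The upper bound is Proposition 1. For the lower bound, take a tilt with $j\ge12\Delta$ and set $h^2=12\Delta/j$. By (8), some $s$ has $j_h(s)\ge3\Delta$. By (7), no action is $\Delta$-optimal for both $g_{s+h}$ and $g_{s-h}$.

The inequality $P(E)+Q(E^c)\ge\frac12e^{-D(P\|Q)}$ [9] now shows that (2) requires $4\delta\ge e^{-8nh^2\zeta}$. Hence

$$N(\Delta,\delta)\ge\frac{j}{96\,\zeta\Delta}\log\frac1{4\delta}.$$

A fixed tilt of the first kind gives $N=\Omega(\Delta^{-1}\log(1/\delta))$. This covers the term $B$ in (4) and all ratios $v(\Delta')/\Delta'<224B$. The tilts in (9) cover the remaining ratios. ■

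*2) Binary Inputs*

Fix two distinct $\Delta$-optimal actions $p,p'$, and put $u=p'-p$ and $p^\circ=(p+p')/2$. For each $q$, define

$$F=R(p',q)-R(p,q),\qquad J=R(p^\circ,q)-\tfrac12R(p,q)-\tfrac12R(p',q).$$

Near-optimality gives

$$|\mathsf E_gF|\le\Delta,\qquad\mathsf E_gJ\le\Delta. \tag{10}$$

Now fix $q$. Let $Q$ be the output law under $p^\circ$, and let $\langle\cdot\rangle$ denote expectation under $Q$. For letters with $u_x\ne0$, put

$$f_x=W_q(\cdot|x)/Q,\qquad D_x=\langle\Phi(f_x)\rangle,\qquad\Phi(f)=f\log f-f+1.$$

Other letters are omitted from sums. We have $\langle f_x\rangle=1$ and $f_x\le2/|u_x|$.

Set $r=\sum_xu_xf_x$ and $\rho=\langle r^2\rangle$. The output densities under $p'$ and $p$ are $1\pm r/2$. Therefore

$$2J=\langle\phi(r/2)+\phi(-r/2)\rangle,\qquad F=\sum_xu_xD_x-\langle\phi(r/2)\rangle+\langle\phi(-r/2)\rangle.$$

Since $\phi\ge0$ and $a^2\le\phi(a)+\phi(-a)\le2\log2$ for $|a|\le1$, we obtain

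$$\rho\le8J,\qquad J\le1,\qquad\Big|F-\sum_xu_xD_x\Big|\le2J. \tag{11}$$

**Proposition 3:** If $d=2$, then $F^2\le36J$. Consequently $v(\Delta)\le36\Delta$.

*Proof:* At each output, $1$ lies between $f_1$ and $f_2$, so $|u_x||f_x-1|\le|r|$. We have $\Phi(f)\le1-f$ for $f\le1$, and $\Phi(f)\le(f-1)\log f$ for $f\ge1$. Thus $\Phi(f)\le|f-1|\sqrt{1+f}$, and the Cauchy–Schwarz inequality gives $|u_x|D_x\le\sqrt{2\rho}\le4\sqrt J$. The two terms $u_xD_x$ have opposite signs, so (11) gives $|F|\le6\sqrt J$. Now apply (10). ■

*3) Ternary Inputs*

With three letters, $F$ can be nonzero when $J=0$, so the preceding proof fails. We show instead that $F$ can be large compared with $\sqrt J$ in only one direction, and that this direction does not depend on $q$. Large values then cannot cancel in (10).

**Proposition 4:** If $d=3$ and $\Delta\le e^{-2}$, then $v(\Delta)\le300\,\Delta\log^2(1/\Delta)$.

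*Proof:* After relabeling the letters and possibly exchanging $p$ with $p'$, we can write

$$u=(w,\ w',\ -w-w'),\qquad0\le w\le w',\quad w\le1/2.$$

This normalization does not depend on $q$.

Let $\ell=\log(1/\Delta)\ge2$. Define $\Psi$ by $\Psi(1)=0$, with $\Psi'(f)$ equal to $\log f$ clipped to $[-\ell,\ell]$. This function is convex and $\ell$-Lipschitz. It satisfies $0\le\Psi\le\Phi$ everywhere and $\Phi-\Psi\le\Delta$ on $[0,1/\Delta]$. Put

$$\Gamma=\sum_xu_x\langle\Psi(f_x)\rangle.$$

If $|u_x|\ge2\Delta$, then $f_x\le1/\Delta$. Otherwise $|u_x|D_x\le|u_x|\log(2/|u_x|)\le2\Delta\ell$. Hence (11) gives

$$|F-\Gamma|\le2J+6\Delta\ell. \tag{12}$$

The Lipschitz property and the identity $w'(f_2-f_3)=r-w(f_1-f_3)$ give

$$|\Gamma|\le\ell\big\langle2w|f_1-f_3|+|r|\big\rangle\le\ell(4w+\sqrt\rho). \tag{13}$$

The main step is the one-sided bound

$$w\Gamma\ge-\ell\rho/2. \tag{14}$$

To prove it, assume $w>0$ and fix an output. Let $t=\Psi'(f_3)$, and let $G(f)\ge0$ be the gap between $\Psi$ and its tangent at $f_3$. Then

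$$\sum_xu_x\Psi(f_x)=wG(f_1)+w'G(f_2)+tr.$$

Because $\sum_xp^\circ(x)f_x=1$, the number $1$ lies between $f_3$ and at least one of $f_1,f_2$. The gap grows with the distance from $f_3$ on each side. The first two terms therefore sum to at least $wG(1)$.

The tangent in question is also the tangent of $\Phi$ at $e^t$, so

$$G(1)=e^t-1-t\ge\frac{t^2}{2+|t|}\ge\frac{t^2}{2\ell}.$$

It follows that

$$w\sum_xu_x\Psi(f_x)\ge\frac{(wt)^2}{2\ell}+wtr\ge-\frac{\ell r^2}2.$$

Averaging over outputs proves (14).

We now combine the two bounds into

$$\Gamma^2\le8\ell w\Gamma+8\ell^2\rho. \tag{15}$$

If $4w\le\sqrt\rho$, then (13) gives $\Gamma^2\le4\ell^2\rho$, and (14) yields (15). Otherwise (13) gives $\Gamma^2\le8\ell w|\Gamma|$, and (14) gives $w|\Gamma|\le w\Gamma+\ell\rho$.

Finally, average (15) over $g$. By (10)–(12), $\mathsf E_g\Gamma\le3\Delta+6\Delta\ell$ and $\mathsf E_g\rho\le8\Delta$. Thus $\mathsf E_g\Gamma^2\le94\ell^2\Delta$, and

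$$\mathsf E_gF^2\le3\big(94\ell^2\Delta+4\Delta+36\ell^2\Delta^2\big)\le300\ell^2\Delta.\qquad■$$

*Remark 1:* Propositions 1, 3 and 4 do not involve the output alphabet or the number of opponent actions. The dependence on that number in the bound of [1] can therefore be removed.

*Remark 2:* With four letters, $u$ can have the sign pattern $(+,+,-,-)$. No letter is then alone in its sign, and the argument for (14) is unavailable.

### 3.3. Adaptive Opponent

The same quantities control an opponent with unlimited memory. Part (a) below follows the route from the Bernstein condition to Vovk's aggregating algorithm [4][10], with the volume argument used in [11]. Part (b) is a standard exponentiated-gradient argument, and part (d) is the usual online-to-batch conversion.

**Proposition 5:** The following hold in every game.

(a) $\mathrm{Reg}(n)\le n\Delta+(d-1)\Lambda(\Delta)\log n+B$ for every $\Delta>0$.

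(b) $\mathrm{Reg}(n)\le(2B+d)\sqrt n$.

(c) $\mathrm{Reg}(n)\ge\frac{j}{512\zeta}\sum_{1/\zeta\le t\le n}\frac1t$ for every tilt with $\zeta>0$.

(d) If $\mathrm{Reg}(n)<n\Delta/8$, then $N(\Delta,1/8)\le n$.

*Proof:* (a) Let $\eta=1/\Lambda(\Delta)$. Given $g$, a best response $p^*$ and any $p$, put $f=R(p,\cdot)-R(p^*,\cdot)$ and $L=L_g(p)$. Then $|\eta f|\le1$ and

$$\mathsf E_gf^2\le v(\max(L,\Delta))+BL\le(L+\Delta)/\eta.$$

Since $e^a\le1+a+a^2$ for $|a|\le1$, we get $\mathsf E_ge^{\eta f}\le1+\eta\Delta$.

For any distribution $\pi$ on the user's actions, the continuous function

$$M(\hat p,q)=\int e^{\eta[R(p,q)-R(\hat p,q)]}\,\pi(dp)$$

is convex in $\hat p$. By the minimax theorem, some $\hat p$ satisfies $M(\hat p,q)\le1+\eta\Delta$ for all $q$. At time $t$, play this action for $\pi(dp)\propto\exp(\eta\sum_{s<t}R(p,q_s))\,dp$, where $dp$ is the uniform probability measure. Multiplying over $t$ gives

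$$\int\exp\Big(\eta\sum_t[R(p,q_t)-R(p_t,q_t)]\Big)dp\le e^{\eta n\Delta}.$$

Shrink the simplex by the factor $1/n$ toward the best fixed action. The resulting set has measure $n^{-(d-1)}$. By concavity, each of its points loses at most $B$ in total. Restricting the integral to this set proves (a).

(b) Start from the uniform pmf and set $p_{t+1}(x)\propto p_t(x)e^{\eta D_{t,x}}$, where $\eta=1/(2\sqrt n)$ and $D_{t,x}=D(W_{q_t}(\cdot|x)\|p_tW_{q_t})$. Since $0\le D_{t,x}\le\log(1/p_t(x))$, the normalizing constant is at most

$$1+\eta R(p_t,q_t)+\frac{\eta^2}2\sum_x\sqrt{p_t(x)}\log^2p_t(x)\le1+\eta R(p_t,q_t)+2d\eta^2.$$

Hence $\sum_t[D_{t,x}-R(p_t,q_t)]\le B/\eta+2d\eta n$ for every $x$. It remains to use $R(p,q_t)\le\sum_xp(x)D_{t,x}$.

(c) Let the opponent play $g_s$, with $s$ uniform on $[-2,2]$. The expected regret is at least $\sum_t\mathsf EL_{g_s}(p_t)$. At time $t\ge1/\zeta$, take $h=1/(4\sqrt{t\zeta})$. By (7) and Pinsker's inequality, the histories under $g_{s\pm h}$ have total variation distance at most $1/2$. The two expected losses therefore sum to at least $j_h(s)/2$. By (8),

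$$\mathsf EL_{g_s}(p_t)\ge\frac1{16}\int_{-1}^1j_h(s)\,ds\ge\frac{j}{512\,\zeta t}.$$

(d) Against a stationary opponent, the average of $p_1,\dots,p_n$ has expected loss below $\Delta/8$. Apply Markov's inequality. ■

## 4. WORST-CASE CHANNELS AND LEARNING EXPONENTS

### 4.1. Tightness of the Bounds

**Proposition 6:** For every game with $d$ input letters, $N(\Delta,\delta)$ and $\mathrm{Reg}(n)$ are at most of the orders in Table I, with constants depending only on $d$. Fictitious play attains the duration bound. For each $d$, there is one game with binary output in which no rule improves either order.

*Proof:* Propositions 3 and 4 give $\Lambda=O(1)$ for $d=2$ and $\Lambda=O(\log^2(1/\Delta))$ for $d=3$. In general, $\Lambda=O(1/\Delta)$. The upper bounds follow from Proposition 1, Proposition 5(a) with $\Delta=1/n$, and Proposition 5(b). It remains to give the games.

*Two letters.* Take the OR channel, and let the opponent send $1$ with probability $0$ or $1/2$. The unique best responses send $1$ with probability $1/2$ and $3/5$, respectively, so the game is nontrivial. Apply Proposition 2, and Proposition 5(c) with a fixed tilt.

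*Three letters.* Let $\mathcal X=\mathcal Z=\{0,1,2\}$, let $\mathrm A$ contain all pmfs, and take

$$Y=\mathbf 1\{X=0\}\ \ \mathrm{OR}\ \ \mathbf 1\{X=Z\}. \tag{16}$$

The three deterministic opponent actions each require mass $1/2$ on a different letter, so the game is nontrivial.

Put $\epsilon=\sqrt\Delta$, and let $g$ be uniform on $q^1=(1-\epsilon,\epsilon,0)$ and $q^2=(1-\epsilon,0,\epsilon)$. Then

$$R(p,q^i)=H\big(p(0)+\epsilon p(i)\big)-p(i)H(\epsilon).$$

By symmetry and concavity, some best response has the form $(1-a,a/2,a/2)$. As $\epsilon\to0$, $U_g(p)\to H(p(0))$ uniformly, so $a\to1/2$. For small $\epsilon$, the actions $p=(1-a,a,0)$ and $p'=(1-a,0,a)$ both have loss

$$H(1-a+\epsilon a/2)-\tfrac12H(1-a)-\tfrac12H(1-a+\epsilon a)\le\epsilon^2.$$

Their rates differ by $\pm(aH(\epsilon)+O(\epsilon))$, with opposite signs at $q^1$ and $q^2$. Hence

$$v(\Delta)\ge\big(\tfrac1{16}-o(1)\big)\Delta\log^2(1/\Delta).$$

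Proposition 2 gives the duration bound. For regret, use (9) with $\Delta'=n^{-1/4}$. Then $j/\zeta=\Omega(\log^2n)$ and $1/\zeta\le\sqrt n$, so Proposition 5(c) gives $\Omega(\log^3n)$.

*Four or more letters.* We use the example of [2]. The user sends two bits $(X_1,X_2)$, and the opponent selects a bit $z$. The output is $X_1$ if $X_2=z$, and a fair coin otherwise. The rates against the two opponent actions sum to at most $\log2$, and each can equal $\log2$. The game is therefore nontrivial, and the uniform $g$ shows that $v(\Delta)\ge(\log2)^2$. Apply Propositions 2 and 5(d). For $d>4$, duplicate a letter. ■

### 4.2. Every Exponent Occurs

**Proposition 7:** For every nontrivial game with finite $\mathrm A$, the limit

$$\alpha=\lim_{\Delta\to0}\frac{\log N(\Delta,1/8)}{\log(1/\Delta)}$$

exists and lies in $[1,2]$, and $\mathrm{Reg}(n)=n^{1-1/\alpha+o(1)}$. Conversely, for every real $\alpha\in[1,2]$, some game with finite $\mathrm A$ and at most six output letters has

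$$N(\Delta,\delta)=\Theta\big(\Delta^{-\alpha}\log(1/\delta)\big).$$

*Proof:* For finite $\mathrm A$, the function $\log\Lambda(\Delta)/\log(1/\Delta)$ is first-order definable in the real field with exponentiation. This structure is o-minimal [12], so every definable function of one variable is monotone on some interval $(0,\Delta_0)$ [13]. The function thus has a limit, which lies in $[0,1]$. Proposition 2 gives the existence of $\alpha$. Proposition 5(a) with $\Delta=n^{-1/\alpha}$ and Proposition 5(d) give the regret.

The binary and four-letter games above realize $\alpha=1$ and $\alpha=2$. For $1<\alpha<2$, write

$$\tau=\frac2{2-\alpha}=k+1+\beta,\qquad k\ge1\text{ an integer},\quad0<\beta\le1.$$

By Proposition 2, it suffices to find a nontrivial game with $v(\Delta)=\Theta(\Delta^{2/\tau})$. Nontriviality follows from this estimate, because (9) then supplies a tilt with $j>0$. We proceed in three steps, with constants depending on $\alpha$.

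*1) Construction of the Channel*

Let $\chi(s)=\log2-H((1+s)/2)$ and $G(a)=\chi(a/4)$. On $[0,2]$,

$$\tfrac1{16}\le G''\le\tfrac1{12},\qquad\tfrac a{16}\le G'(a)\le\tfrac a{12}.$$

Let $P$ be the polytope of points $\theta=(b,m,a_0,\dots,a_k)\in[0,1]^{k+3}$ with $b\le a_i$ for all $i$. Write $a_{k+1}=b$. For $z\in\mathcal Z=\{+,-,0,1,\dots,k\}$, define concave payoffs on $P$ by

$$\begin{aligned}F_\pm&=\pm b-2a_0-2\beta m-G(a_1+m),\\F_0&=H(a_0)+H(m),\\F_i&=a_i-G(a_{i+1}),\qquad1\le i\le k.\end{aligned} \tag{17}$$

The two entropies tie $m$ to the real power $a_0^\beta$. Each link $F_i$ then adds one to the exponent.

Since $H(a)=\log2-\chi(2a-1)$, each $F_z$ is an affine function minus $\chi(\lambda_{z,1})+\chi(\lambda_{z,2})$, for affine maps $\lambda_{z,i}:P\to[-1,1]$. Fix a small $\kappa>0$. For every vertex $\vartheta$ of $P$, choose $\mu_z(\vartheta)\in[0,1]$ with

$$(1-2\kappa)\chi(\mu_z(\vartheta))=\tfrac14+\kappa F_z(\vartheta).$$

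The user's letter is a pair $(\vartheta,\sigma)$ consisting of a vertex and a sign. The opponent's actions are the point masses on $\mathcal Z$. The receiver sees an independent index $i\in\{0,1,2\}$, with probabilities $1-2\kappa,\kappa,\kappa$, and a random sign. That sign has mean $\sigma\mu_z(\vartheta)$ if $i=0$, and mean $\lambda_{z,i}(\vartheta)$ otherwise.

A random sign with conditional mean $s(X)$ carries information $\mathsf E\chi(s(X))-\chi(\mathsf Es(X))$. With $\theta=\mathsf E_p\vartheta$, we therefore have

$$R(p,z)=\tfrac14+\kappa F_z(\theta)-e_z(p),\qquad e_z(p)=(1-2\kappa)\chi\big(\mathsf E_p[\sigma\mu_z(\vartheta)]\big)\in[0,1].$$

Every $\theta\in P$ is attainable with all $e_z=0$, by taking $\sigma$ uniform and independent of $\vartheta$. Hence a $\Delta$-optimal $p$ has $\mathsf E_ge_z^2\le\Delta$, and its $\theta$ is $(\Delta/\kappa)$-optimal for (17). If $v_F$ denotes the quantity (4) for the payoffs (17), then

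$$\kappa^2v_F(\Delta/\kappa)\le v(\Delta)\le3\kappa^2v_F(\Delta/\kappa)+6\Delta.$$

It remains to prove $v_F(\Delta)=\Theta(\Delta^{2/\tau})$. From now on, $g_z$ is the weight of action $z$, and $\nu=g_++g_-$.

*2) Lower Bound on the Variance*

Take $\omega$ small and $b=a_0=\dots=a_k=\omega$. We choose unnormalized weights with $\nu=1$ and $g_0=2/H'(\omega)$. Let $m\in(0,1/2)$ solve

$$g_0H'(m)=2\beta+G'(\omega+m).$$

Then $H'(m)\ge\beta H'(\omega)$, so $m=O(\omega^\beta)$. Set

$$g_1=G'(\omega+m),\qquad g_{i+1}=g_iG'(\omega)\quad(1\le i<k),\qquad g_+-g_-=g_kG'(\omega).$$

The gradient of $\sum_zg_zF_z$ vanishes at this point, so the point is optimal. As $\omega\to0$, the total weight tends to $1$ and $g_\pm\to1/2$. Also, $g_k=O(\omega^{\beta+k-1})$.

Changing $b$ to $0$ loses at most $g_k\omega^2=O(\omega^\tau)$ and changes $F_\pm$ by $\mp\omega$. Thus $v_F(\Delta)=\Omega(\Delta^{2/\tau})$.

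*3) Upper Bound on the Variance*

Let $g$ be any pmf, let $\theta,\theta'$ be $\Delta$-optimal, and put $\ell=\log(1/\Delta)$. A bar denotes the absolute difference of a quantity between the two points. All estimates below are uniform in $g,\theta,\theta'$. We repeatedly use the fact that no feasible move from either point gains more than $\Delta$.

Comparing the two points with their midpoint gives

$$\nu\,\overline{(a_1+m)}^{\,2}\le128\Delta,\qquad g_0(\bar a_0^2+\bar m^2)\le2\Delta,\qquad g_i\bar a_{i+1}^2\le128\Delta\quad(1\le i\le k). \tag{18}$$

Proposition 3, applied to the noiseless binary channel, also gives $g_0\bar F_0^2\le72\Delta$.

We claim that

$$\nu(\bar a_0^2+\bar m^2+\bar a_1^2)=O(\Delta\ell). \tag{19}$$

If $g_0\ell>\beta\nu/2$, this follows from (18). Otherwise, use $H(a)\le a\ell+\Delta$ and $b\le a_0$. Setting $b=a_0=m=0$ gains at least $\nu a_0/2+\beta\nu m-2\Delta$. Thus $\nu(a_0+m)=O(\Delta)$ at both points, and the first inequality of (18) completes (19).

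Next, $g_i\bar a_i^2=O(\Delta\ell)$ for $1\le i\le k$. To see this, compare $g_i$ with the preceding weight, which is $\nu$ for $i=1$ and $g_{i-1}$ otherwise. If $g_i$ is no larger, use (19) or (18). If it is larger, raising $a_i$ to $1$ gains at least $g_i(1-a_i)/2$, so $g_i\bar a_i\le2\Delta$.

Order the points so that $\omega=b'-b\ge0$. The estimates so far give

$$\sum_zg_z\bar F_z^2=O(\Delta\ell+\nu\omega^2). \tag{20}$$

We may assume $\nu\omega^2\ge\Delta^{2/\tau}$, since otherwise we are done. Then $\Delta\ell=o(\nu\omega^2)$. Since $a_i'\ge b+\omega$, (19) shows that $a_0,a_1\ge b+\omega/2$ for small $\Delta$.

Lowering $a_0$ by $\omega/4$ is feasible and gains at least $\nu\omega/2-g_0H(\omega/4)$. Therefore

$$g_0\log(4e/\omega)\ge2\nu-4\Delta/\omega\ge\nu(2-\omega). \tag{21}$$

Let $s=c\,\omega^\beta$, where $c\le1/4$ is a constant, and suppose that $a_1+m\le s$. Raising $m$ by $s$ then shows, for small $\Delta$, that

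$$g_0H'(2s)\le\nu(2\beta+s/6)+\Delta/s\le\nu(2\beta+\omega^\beta).$$

Together with (21), this gives

$$\beta\log\frac1\omega+\log\frac1{4c}\le H'(2s)\le(\beta+2\omega^\beta)\log\frac{4e}\omega\le\beta\log\frac1\omega+c_\beta,$$

where $c_\beta$ depends only on $\beta$. For a sufficiently small fixed $c$, this is impossible. Hence $a_1+m>c\,\omega^\beta$. Lowering $a_1$ by $\omega/4$ now yields

$$g_1\ge\nu(a_1+m)/32-4\Delta/\omega=\Omega(\nu\omega^\beta).$$

Let $i^*\ge1$ be the first index with $g_{i^*}\omega^2\le512\Delta$. By (18), such an index exists and $i^*\le k$. For $1\le i<i^*$, (18) gives $\bar a_{i+1}\le\omega/2$, so $a_{i+1}\ge b+\omega/2$. Lowering $a_{i+1}$ by $\omega/4$ shows that

$$g_{i+1}\ge g_i\omega/64-4\Delta/\omega\ge g_i\omega/128.$$

Consequently,

$$512\Delta\ge g_{i^*}\omega^2=\Omega(\nu\omega^{\beta+i^*+1})=\Omega(\nu\omega^\tau).$$

Since $\nu\le1$ and $\tau>2$, we get $\nu\omega^2\le(\nu\omega^\tau)^{2/\tau}=O(\Delta^{2/\tau})$. Substituting in (20) completes the proof. ■

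*Remark 3:* For $1<\alpha\le4/3$, the construction has $k=1$. Four opponent actions and fixed alphabets therefore already give a continuum of exponents, obtained by varying only the transition probabilities. The input alphabets in our construction grow as $\alpha\to2$.

## 5. CONCLUSIONS

This paper gives the exact worst-case orders of learning duration and regret in finite-alphabet interference games with observable actions, for each fixed number of input letters. The $1/\Delta$ law seen on the OR channel holds for every nontrivial binary-input game. It holds within a sharp factor $\log^2(1/\Delta)$ for ternary inputs, and it can fail from four inputs on. For individual nontrivial games with finitely many opponent actions, the possible exponents are exactly the real numbers in $[1,2]$. We have not determined which intermediate exponents can occur for a given number $d\ge4$ of input letters.

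## 6. REFERENCES

[1] Y. Su and M. van der Schaar, "How much learning is sufficient in interference games?", Electrical Engineering Department, UCLA.

[2] Y. Lomnitz and M. Feder, "Universal communication over arbitrarily varying channels," IEEE Trans. Inform. Theory, 2013; arXiv:1102.0710.

[3] P. L. Bartlett and S. Mendelson, "Empirical minimization," Probability Theory and Related Fields, 2006.

[4] T. van Erven, P. D. Grünwald, N. A. Mehta, M. D. Reid, and R. C. Williamson, "Fast rates in statistical and online learning," J. Machine Learning Research, 2015; arXiv:1507.02592.

[5] J. Abernethy, A. Agarwal, P. L. Bartlett, and A. Rakhlin, "A stochastic view of optimal regret through minimax duality," Proc. COLT, 2009; arXiv:0903.5328.

[6] G. Bartók, D. P. Foster, D. Pál, A. Rakhlin, and C. Szepesvári, "Partial monitoring—classification, regret bounds, and algorithms," Mathematics of Operations Research, 2014.

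[7] T. Lattimore, "Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret," Proc. COLT, 2022; arXiv:2202.10997.

[8] J. H. B. Kemperman, "On the Shannon capacity of an arbitrary channel," Indagationes Mathematicae, 1974.

[9] A. B. Tsybakov, Introduction to Nonparametric Estimation, Ch. 2, Springer, 2009.

[10] V. Vovk, "Aggregating strategies," Proc. COLT, 1990.

[11] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," Machine Learning, 2007.

[12] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," J. Amer. Math. Soc., 1996.

[13] L. van den Dries, Tame Topology and O-minimal Structures, Ch. 3, Cambridge University Press, 1998.
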